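# Two-Layer Linear Networks Trained by Gradient Descent Almost Never Have a Rich Limit

Claude

*Autonomous unpublished manuscript*

Feature learning is commonly studied in the rich limit, where the initialization scale tends to zero. For gradient flow on a two-layer linear network, this limit exists and selects one target-aligned kernel. We show that for gradient descent with a fixed learning rate it almost never exists. Training converges at every small initialization scale, but the learned kernel keeps oscillating with the logarithm of that scale. For nearly isotropic data we give a complete classification at every stable learning rate: the limit exists if and only if the feature vector $X^\top y$ is an eigenvector of $X^\top X$. For general data and an explicit range of learning rates, the limit fails for almost every dataset, even in distribution. The oscillation is invisible to every order of perturbation theory in the learning rate. It persists in weakly non-linear networks, where it affects the prediction at almost every test input.

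## 1. Introduction

A network trained from small weights changes its neural tangent kernel (NTK) to fit the task. To isolate this effect, one sends the initialization scale to zero and studies the network that remains [2–7]. For a linear network under gradient flow, a conservation law forces the two layers to be balanced in this limit [8]. This determines the learned kernel.

Huang, Chen, Xu, Wang and Suzuki [1] study gradient descent itself, on data whose Gram matrix is close to a multiple of the identity. They find two stages. The weights first align with $X^\top y$, and their magnitude then grows according to a cubic recursion. The NTK stays near a multiple of the target-aligned kernel
$$X\Big(I+\frac{X^\top yy^\top X}{\|X^\top y\|^2}\Big)X^\top. \tag{1}$$
Since their description concerns small initialization, it invites a question: *for which datasets does the kernel learned by gradient descent converge as the initialization vanishes?*

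In the first stage the weights grow by a fixed factor $\mu$ per step. Dividing the initialization by $\mu$ delays training by one step. Other rescalings amount to a fractional delay, which a discrete algorithm cannot absorb by shifting time. The question is whether the trained network remembers this fractional part. The cubic recursion forgets it, because all its small positive orbits have the same limit. We prove that the network remembers it as soon as the cubic recursion is not exact.

Our contributions are as follows:

- We describe the whole trajectory by one entire curve. The final kernel is a log-periodic function of the initialization scale, up to a vanishing error.
- We determine exactly when this function is constant in the nearly isotropic regime. Beyond that regime, we show that it is non-constant for almost every dataset.
- We bound the size of the oscillation, from both sides in the nearly isotropic limit, and transfer the result to predictions of non-linear networks.

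## 2. Related Work

**Feature learning from small initialization** Gradient flow on linear networks has explicit solutions for whitened inputs [2–5]. For spiked covariances, Watanabe et al. [6] approximate the whole flow up to an error proportional to the initialization. Li, Luo and Lyu [7] construct time-shifted limits of flows leaving the origin. Our Theorem 4.1 is a discrete counterpart of these constructions. Our main result concerns a feature they do not have: the limiting curve of a flow is one orbit, while that of a map carries a circle of orbits.

**Finite learning rates** Discrete steps are known to change the balance between layers [9, 10]. Large steps can cause chaos [11] and sensitive dependence of the selected minimizer on the initialization [12]. The effect studied here occurs at arbitrarily small steps, and is missed by expansions in the learning rate such as [13]. We know of no earlier classification of the datasets for which gradient descent has a rich limit.

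**Splitting of invariant manifolds** Several ideas come from dynamical systems. Ushiki [14] ruled out saddle connections for invertible entire maps of the plane. That theorem does not apply here: our map is not invertible, and for some data a connection does exist. Exponentially small splitting under discretization, its estimation in a complex strip, and rescaling near a complex singularity are classical [15, 16]. Tiny log-periodic oscillations and their relation to Julia sets also occur in branching processes and hierarchical models [17, 18]. The new step is Lemma 5.3, which excludes cancellation at every stable learning rate.

## 3. Preliminaries

### 3.1. Notation

We use the Euclidean norm for vectors and network parameters, and the operator norm for other matrices. Transposes are never conjugated. In a recursion, a prime denotes the next iterate. We write $\operatorname{osc}a=\sup a-\inf a$, and $\mathbb H$ for the open upper half-plane.

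### 3.2. Data Model

Let $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, with $\gamma=\|X^\top y\|^2>0$. We identify the row space of $X$ with $\mathbb R^k$ and define on it
$$e=\frac{X^\top y}{\sqrt\gamma},\qquad \bar\lambda=\|Xe\|^2,\qquad A=\frac{X^\top X}{\bar\lambda},\qquad b=A^{-1}e.$$
Thus $A$ is positive definite and $e^\top Ae=1$. Let $\kappa$ be its condition number, and put $\varepsilon=\|Ae-e\|$. Then $\varepsilon=0$ exactly when $X^\top y$ is an eigenvector of $X^\top X$.

### 3.3. Neural Network Model and Gradient Descent

As in [1], the network is $f(X)=\frac1mXWv$, where $W$ has columns $w_1,\dots,w_m$. Both layers are trained on $\frac1{2n}\|f(X)-y\|^2$ with learning rate $\eta$. The independent initial weights are
$$w_r(0)\sim\alpha\,\mathcal N(0,\sigma_0^2I),\qquad v_r(0)\sim\alpha v_0\,\mathrm{Unif}\{-1,1\}.$$
We fix $\sigma_0,v_0>0$ and the random draw, and let the scale $\alpha$ tend to zero.

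The part of $W$ orthogonal to the row space never moves and does not affect training, so we drop it. After dividing all weights by $(m\sqrt\gamma/\bar\lambda)^{1/2}$, one step on $\theta=(W,v)$ is
$$F(W,v)=(W+hgv^\top,\ v+hW^\top g),\qquad g=e-AWv,\qquad h=\frac{\eta\sqrt\gamma}{mn}. \tag{2}$$
This is gradient descent with step $h$ on $\mathcal L=\frac12g^\top A^{-1}g$. Put $\mu=1+h$.

Write $\theta_0=\alpha(\bar W,\bar v)$ and $\frac12(\bar v+\bar W^\top e)=\zeta u$, where $\|u\|=1$. Almost surely $\zeta>0$. The isometry $\iota(w,v)=(wu^\top,vu)$ maps trajectories of width one to trajectories of width $m$.

### 3.4. Neural Tangent Kernel

In these coordinates the NTK is
$$\Theta=\frac{\sqrt\gamma}{m\bar\lambda}XKX^\top,\qquad K=(v^\top v)I+WW^\top.$$
A *stable minimizer* is a point where $g=0$ and all eigenvalues of $hAK$ lie in $(0,2)$. Let $\Theta_\infty(\alpha)$ be the kernel at the end of training, set to zero if training does not converge. We say that the *rich limit exists* if $\Theta_\infty(\alpha)$ converges as $\alpha\to0$.

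## 4. Main Results

**Assumption 4.1.** *One of the following holds.*

1. *$0<h<1$ and $\|A-I\|\le c(h)$, where $c(h)>0$ is a sufficiently small constant depending only on $h$.*
2. *$0<h\kappa<1/10$.*

Condition (1) is the regime of [1]. By their Lemma 5.1, its bound on $A$ holds with probability at least $1-n^{-2}$ in their data model, once $\operatorname{tr}\Sigma\ge C(h)\sigma_x^2(n\|\Sigma\|+\sqrt n\|\Sigma\|_F)$. The range $h<1$ is the largest that admits a stable minimizer. Indeed, every minimizer satisfies $e^\top Ke\ge2e^\top Wv=2e^\top A^{-1}e$, so $\lambda_{\max}(hAK)\ge2h$. Condition (2) allows arbitrary data.

### 4.1. Log-Periodic Feature Learning

We first identify the function whose constancy is in question.

**Theorem 4.1.** *Under Assumption 4.1, there are an entire curve $\Phi:\mathbb C\to\mathbb C^{k+1}$ and a nowhere-zero real-analytic function $a$ on $(0,\infty)$, depending only on $(A,e,h)$, with $a(\mu z)=a(z)$ and the following property. Almost surely, gradient descent converges to a global minimizer for all small $\alpha$, and*
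$$\sup_{t\ge0}\|\theta_t-\iota\Phi(\alpha\zeta\mu^t)\|=O(\alpha),$$
$$\Theta_\infty(\alpha)=\frac{\sqrt\gamma}{m\bar\lambda}X\Big(a(\alpha\zeta)^2I+\frac{bb^\top}{a(\alpha\zeta)^2}\Big)X^\top+O(\alpha). \tag{3}$$

Thus $|a|$ is the final network magnitude. When $k\ge2$, the quantity $a^2$ is a linear functional of the leading matrix in (3), so the rich limit exists exactly when $a$ is constant. Our main theorem decides when this happens.

**Theorem 4.2.**

*(i) For every $h\in(0,1)$ there is a non-constant function $N_h$, with $N_h(\mu z)=N_h(z)$, such that under condition (1)*
$$a(z)^2=1+\varepsilon^2\big(1-N_h(z)+O(\|A-I\|)\big). \tag{4}$$
*The implied constant depends only on $h$. The rich limit exists if and only if $X^\top y$ is an eigenvector of $X^\top X$, and it is then a multiple of (1).*

*(ii) Fix $\eta$, $m$ and $n,d\ge2$. For Lebesgue-almost every $(X,y)$ satisfying Assumption 4.1, the function $a$ is non-constant and the rich limit does not exist.*

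*(iii) Whenever $a$ is non-constant, $\Theta_\infty(\alpha)$ does not converge in distribution over the random initialization.*

Table 1: Comparison with the closest results.

| Work | Training | Data | Conclusion |
|---|---|---|---|
| [2–5] | Flow | Whitened | Explicit trajectories |
| [6] | Flow | Spiked | Reduced trajectory, error $O(\alpha)$ |
| [12] | Near-critical steps | Matrix factorization | Sensitive choice of minimizer |
| [1] | Descent | Nearly isotropic | Approximately target-aligned kernel |
| This work | Descent, all $h<1$ | Nearly isotropic | Rich limit exists iff $\varepsilon=0$ |
| This work | Descent, $h\kappa<1/10$ | Almost every dataset | No rich limit |

### 4.2. Size of the Oscillation

**Theorem 4.3.**

*(i) For fixed $(A,e)$ there is $c>0$ such that $\operatorname{osc}a\le e^{-c/h}$ for all small $h$.*

*(ii) There is an absolute constant $C$ such that, for all small $h$,*
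$$e^{-C/h}\le\operatorname{osc}N_h\le Ch^{-1}e^{-\pi^2/h}.$$

The oscillation is therefore compatible with the approximation in [1]. Any expansion in powers of the learning rate would wrongly suggest that the rich limit exists.

### 4.3. Non-Linear Networks

A linear predictor is unchanged when one layer is multiplied by $a$ and the other is divided by $a$. A non-linearity removes this symmetry. Let $\sigma$ be real-analytic on $\mathbb R$ and non-linear, with $\sigma(0)=0$ and derivative $1$ at $0$. Examples are tanh and, up to a factor of two, GELU and SiLU. Consider
$$f_\delta(x)=\frac1m\sum_{r=1}^m v_r\,\frac{\sigma(\delta\langle w_r,x\rangle)}{\delta}.$$
After rescaling the weights, training $f_\delta$ is the same as training the ordinary $\sigma$-network on labels $\delta^2y$ with learning rate $\eta/\delta^2$.

**Theorem 4.4.** *Suppose Assumption 4.1 holds, $X$ has full row rank, and $a$ is non-constant. Almost surely, the following holds for all sufficiently small $\delta>0$. Gradient descent on $f_\delta$ converges to an interpolator for all small $\alpha$, but for almost every $x\in\mathbb R^d$ its prediction at $x$ has no limit as $\alpha\to0$.*

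## 5. Proof Sketch

We describe the three main steps here. Complete proofs are in the appendices.

**Step 1: Leaving the origin** All small initializations follow one invariant curve of the width-one map.

**Lemma 5.1.** *For $0<h<1$ there is an entire curve $\Phi$, holomorphic also in $A$, with*
$$\Phi(\mu z)=F(\Phi(z)),\qquad \Phi(z)=z(e,1)+O(|z|^3).$$
*The estimate holds on a disc, with radius and constant depending only on a bound for $\|A\|$.*

We define $a$ by $\Phi(\mu^tz)\to(b/a(z),a(z))$. If $Ae=e$, then $\Phi(z)=\varphi(z)(e,1)$, where
$$\varphi(\mu z)=G(\varphi(z)),\qquad G(x)=(1+h)x-hx^3.$$
The map $G$ is the normalized form of Equation (11) in [1]. In this case $a\equiv1$.

**Step 2: Perturbing the cubic map** Anisotropy creates a first-order component $p$ orthogonal to the feature vector, and a second-order mismatch $q$ between the layers. With $\ell(x)=1-hx^2$ and $\nu(x)=1-h+hx^2$, they obey
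$$x'=G(x),\qquad p'=\ell(x)p-hx^3,\qquad q'=\nu(x)q+hxp(x+p). \tag{5}$$

**Lemma 5.2.** *There are entire functions $P,Q=O(z^3)$, depending only on $h$, such that $(\varphi,P,Q)(\mu^tz)$ solves (5). Expansion (4) holds with $N_h(z)=\lim_{t\to\infty}Q(\mu^tz)$.*

**Step 3: Excluding cancellation** By Theorem 4.3, power series estimates cannot detect the variation of $N_h$. We use the complex dynamics of $G$ instead.

**Lemma 5.3.** *For every $h\in(0,1)$, the function $N_h$ is non-constant.*

The limit of $q$ in (5) is quadratic in the initial value of $p$. Its normalized leading coefficient $R(x)$ is holomorphic on the basin of $1$. Over the complex numbers, infinitely many branches of the curve $(\varphi,P)$ lie above this basin. If $N_h$ were constant, any three would determine $R$ and continue it meromorphically across the Julia set. We show that this continuation would have accumulating poles.

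## 6. Conclusion and Discussion

Gradient descent retains the fractional part of its escape time, however small the initialization. For nearly isotropic data, it forgets this quantity exactly when the cubic recursion of [1] is exact. For typical data, the small-initialization limit is a non-trivial arc of kernels, traversed periodically in $\log\alpha$. At small learning rates this arc is exponentially short, so the result limits exact statements about the rich regime rather than their numerical accuracy.

Two questions remain open. We have not shown that $\varepsilon=0$ is the only exception far from isotropy. We also have not shown that $\pi^2$ is the exact exponent in Theorem 4.3.

## A. Preliminary Lemmas

Write $F=\mathsf L+h\mathsf C$, where
$$\mathsf L(W,v)=(W+hev^\top,\ v+hW^\top e),\qquad \mathsf C(W,v)=-(AWvv^\top,\ W^\top AWv).$$
The map $\mathsf L$ is symmetric, with eigenvalues among $\mu,1,1-h$. The projection of $\theta_0$ on its $\mu$-eigenspace is $\alpha\zeta\,\iota(e,1)$. On the ball of radius $r$, the cubic map $\mathsf C$ has Lipschitz constant $O(\|A\|r^2)$, in every dimension.

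*Proof of Lemma 5.1.* Consider holomorphic curves on $|z|<r_0$ with $\sup\|\Phi(z)\|/|z|\le2$, and the equation
$$\Phi(z)=z(e,1)+h\sum_{j\ge1}\mathsf L^{j-1}\mathsf C(\Phi(\mu^{-j}z)).$$
Since $h\sum_{j\ge1}\mu^{j-1-3j}\le1/2$, the right side is a contraction of this set when $\|A\|r_0^2$ is below an absolute constant. Its fixed point is holomorphic in $(z,A)$ and satisfies both assertions. The identity $\Phi(\mu z)=F(\Phi(z))$ extends it to $\mathbb C$. ∎

**Lemma A.1.** *Let $\theta_\circ$ be a stable minimizer for $(A_\circ,h_\circ)$, at any width. On some complex ball around $(\theta_\circ,A_\circ)$, the iterates $F^t$ are bounded and Lipschitz, uniformly in $t$ and $0<h\le h_\circ$. For each such $h$ they converge uniformly to a limit with $g=0$. For real $\theta$ and real symmetric $A$, the limit is a stable minimizer.*

*Proof.* Multiplying out (2) gives
$$g'=\big(I-hAK-h^2(g^\top Wv)A\big)g.$$
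In the norm $\|g\|_*=\|A_\circ^{-1/2}g\|$, this matrix has norm at most $1-2ch$ at $(\theta_\circ,A_\circ)$, for some $c>0$ and all $h\le h_\circ$. It therefore has norm at most $1-ch$ on a fixed complex ball. On that ball, $\|\theta'-\theta\|\le Ch\|g\|_*$.

An orbit starting in a sufficiently small concentric ball thus moves a total distance at most $C\|g_0\|_*/c$. It stays in the larger ball and converges geometrically. Cauchy's estimate gives the Lipschitz bound after shrinking the ball again. The matrix bound at the limit gives stability. ∎

We use the following standard facts [19, §§8–10]. For a polynomial of degree at least two, an immediate basin of a finite attracting or parabolic fixed point is bounded and simply connected, is mapped onto itself, and contains a critical point. If it is symmetric under conjugation, a symmetric Riemann map shows that it meets $\mathbb R$ in an interval and $\mathbb H$ in a connected set.

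The fixed point $1$ of $G$ has multiplier $1-2h\in(-1,1)$. Let $\Omega$ be its immediate basin, and put $x_*=\sqrt{1+1/h}$, so that $G(x_*)=0$. The critical points are $\pm x_c$, where $x_c=x_*/\sqrt3$. Let $\mathcal P$ be the closure of $\{\pm G^t(x_c):t\ge1\}$.

**Lemma A.2.** *Let $0<h<1$.*

*(a) The basin $\Omega$ lies in the right half-plane, $\Omega\cap\mathbb R=(0,x_*)$, and $\partial\Omega\cap\mathbb R=\{0,x_*\}$. The set $\mathcal P$ is a countable compact subset of $\mathbb R\cap(\Omega\cup-\Omega)$.*

*(b) Let $V$ be a simply connected domain disjoint from $\mathcal P$, and let $\varphi(z_0)\in V$. Then $\varphi$ has a holomorphic right inverse on $V$ taking $\varphi(z_0)$ to $z_0$.*

*Proof.* (a) The imaginary axis is invariant, so $\Omega$ avoids it. Hence $\Omega$ lies in the right half-plane and contains $x_c$. This gives the claim about $\mathcal P$.

Let $l\in[0,1)$ be the left endpoint of $\Omega\cap\mathbb R$. If $l>0$, then $l<G(l)\le G(x_c)$, so $G(l)\in\Omega$. This is impossible for a boundary point, so $l=0$. Now $G$ maps $(0,x_*)$ into $(0,G(x_c)]\subset\Omega$, which gives $(0,x_*)\subset\Omega$. Finally, $G(x_*)=0$, and real points beyond $x_*$ have negative images and so lie outside $\overline\Omega$.

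(b) Let $g_t$ be the branch of $G^{-t}$ on $V$ taking $\varphi(z_0)$ to $\varphi(\mu^{-t}z_0)$. These branches are locally uniformly bounded. They tend to $0$ near $\varphi(z_0)$, because the local inverse of $G$ at $0$ is a contraction. By Vitali's theorem they tend to $0$ locally uniformly on $V$. On each compact set, the required inverse is $\mu^t\varphi^{-1}\circ g_t$ for large $t$, where $\varphi^{-1}$ is the local inverse at $0$. ∎

**Lemma A.3.** *Under Assumption 4.1, $\Phi(\mu^tz)$ converges to a stable minimizer $(b/a(z),a(z))$ for every $z>0$. The convergence is uniform on a complex neighborhood of $[1,\mu]\times\{A\}$, where $a$ is holomorphic and bounded. At $A=I$, the radius of this neighborhood and the bound depend only on $h$.*

*Proof.* Suppose the first assertion holds for some $A$. Lemma A.1 and compactness of $[1,\mu]$ give the second assertion, and also give the first for nearby real symmetric matrices.

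At $A=I$, the orbit $\varphi(\mu^tz)(e,1)$ tends to $(e,1)$ by Lemma A.2. There $hAK=h(I+ee^\top)$, so the limit is stable. Neither this orbit nor the norm estimates above depend on $k$. This settles condition (1).

For condition (2), rescale the weights so that $I\preceq A\preceq\kappa I$. Then $\mathcal L(0)\le1/2$. Put $\Delta=\|w\|^2-v^2$. If $\mathcal L\le\mathcal L(0)$ and $|\Delta|\le1$, then
$$\|g\|\le\sqrt\kappa,\qquad \|vw\|\le2,\qquad \|\theta\|^4=\Delta^2+4\|vw\|^2\le17.$$
The next step has length at most $\|\theta\|/10$, so it stays in $\{\|\theta\|^2\le5\}$. On this ball, $\|\nabla^2\mathcal L\|\le\kappa\|\theta\|^2+\|g\|\le10\kappa$. Therefore
$$\mathcal L-\mathcal L'\ge\tfrac h2\|\nabla\mathcal L\|^2,\qquad |\Delta'-\Delta|=h^2\big|v^2\|g\|^2-(w^\top g)^2\big|\le2h(\mathcal L-\mathcal L').$$

An orbit starting with $\mathcal L<\mathcal L(0)$ and $|\Delta|\le1/2$ satisfies these bounds forever. Since $\mathcal L(w,0)=\mathcal L(0)$, compactness keeps $|v|$ bounded below along it. The inequality $\|\nabla\mathcal L\|^2\ge2v^2\mathcal L$ then gives geometric convergence to a minimizer. There the eigenvalues of $hAK$ lie in $(0,5h\kappa]$.

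This applies to $\Phi(z)$ for small $z>0$, because $\mathcal L(\Phi(z))=\mathcal L(0)-z^2+O(z^4)$. Every other $\Phi(z)$ with $z>0$ is an iterate of such a point. ∎

The next lemma includes a perturbation that will be needed for Theorem 4.4.

**Lemma A.4.** *Let $\theta_{t+1}=F(\theta_t)+h\mathsf R(\theta_t)$, where $\|\mathsf R(\theta)\|\le C\delta\|\theta\|^2$ on bounded sets and $0\le\delta\le1$. Put $z_t=\alpha\zeta\mu^t$. There is $r>0$, independent of $\alpha$ and $\delta$, such that $\|\theta_t-\iota\Phi(z_t)\|=O(\alpha+\delta)$ while $z_t\le r$.*

*Proof.* Let $d_t=\theta_t-\iota\Phi(z_t)$ and $E_t=\max_{s\le t}\|d_s\|$. The expanding component of $d_0$ is $O(\alpha^3)$, so $\|\mathsf L^td_0\|\le C_0\alpha$ while $z_t\le1$.

Put $C_1=3+2C_0/\zeta$, and suppose $\|\theta_s\|\le C_1z_s$ for $s<t$. Since $h\sum_{s<t}\mu^{t-1-s}z_s^2\le z_t^2$, variation of constants gives
$$E_t\le C_0\alpha+C_2z_t^2(E_t+\delta).$$
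Take $r<\min\{r_0,1,1/(2C_2)\}$. Then $E_t\le2C_0\alpha+\delta z_t$. This gives $\|\theta_t\|\le C_1z_t$ and closes the induction. ∎

## B. Analysis of the Perturbed Cubic Map

*Proof of Lemma 5.2.* If $\varepsilon=0$, then $a\equiv1$. Otherwise write
$$A=I+\varepsilon(\xi e^\top+e\xi^\top)+\varepsilon_1B,$$
where $\xi\perp e$ is a unit vector, $B$ is symmetric, $Be=0$, $\|B\|\le1$, and $0\le\varepsilon,\varepsilon_1\le\|A-I\|$.

Replace $(\varepsilon,\varepsilon_1)$ by complex variables $(s,r)$. By Lemma A.3, $a^2$ is holomorphic and bounded on a bidisc, with constants depending only on $h$. Conjugation by $2ee^\top-I$ shows that it is even in $s$. It equals $1$ when $s=0$. Thus $(a^2-1)/s^2$ is holomorphic and bounded, and differs from its value at $(0,0)$ by $O(|s|+|r|)$.

To compute that value, put $r=0$. Then $w=w_1e+w_2\xi$ along $\Phi$, and
$$g_1=1-v(w_1+sw_2),\qquad g_2=-v(sw_1+w_2),$$
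$$w_2'=w_2+hvg_2,\qquad w_1'-v'=(1-hg_1)(w_1-v)-hw_2g_2.$$
By the same symmetry,
$$v=\varphi+O(s^2),\qquad w_2=sP+O(s^3),\qquad w_1-v=s^2Q+O(s^4).$$
Substitution gives (5). Uniform convergence in $s$ lets us pass Taylor coefficients to the limit $t\to\infty$. There $vw_1=1/(1-s^2)$, so
$$a^2=vw_1-v(w_1-v)=1+s^2(1-N_h)+O(s^4).\qquad∎$$

*Proof of Lemma 5.3.* Let $S$ be the component of $\varphi^{-1}(\Omega)$ containing $(0,\infty)$. Then $\mu S\subset S$. System (5) implies
$$x'+p'=\ell(x)(x+p)+hx(1-x^2). \tag{6}$$

**First claim.** *For initial values $(x,p,q)\in\Omega\times\mathbb C^2$,*
$$\lim_{t\to\infty}q_t=H(x)\big(q+R(x)p^2+R_1(x)p+R_0(x)\big), \tag{7}$$
*where all coefficients are holomorphic on $\Omega$ and $H$ has no zeros. Moreover, $R(x)\to\infty$ as $x\downarrow0$.*

Locally uniformly, $x_t\to1$ geometrically. Since $\ell(1)=1-h$, equation (6) shows that $x_t+p_t\to0$ geometrically. Also $\nu(x_t)\to1$ geometrically, and $\nu$ has only imaginary zeros. This proves (7), with
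$$H(x)=\prod_{t\ge0}\nu(x_t),\qquad R(x)=\sum_{t\ge0}hx_t\frac{\prod_{s<t}\ell(x_s)^2}{\prod_{s\le t}\nu(x_s)}.$$
In particular, $R>0$ on $(0,x_*)$ and
$$\nu(x)R(x)=hx+\ell(x)^2R(G(x)). \tag{8}$$
For small $x>0$ we have $\ell(x)^2/\nu(x)>1+h$, so $R(x)\ge(1+h)R(G(x))$. The time needed to leave a fixed small interval tends to infinity as $x\downarrow0$. This proves the claim.

**Second claim.** *Put $\Omega^*=\Omega\setminus\mathcal P$. At each point of $\Omega^*$ there are infinitely many distinct germs $P\circ\psi$, where $\psi$ ranges over the local right inverses of $\varphi$ with values in $S$.*

By Lemma A.2(b), these inverses extend over every disc in $\Omega^*$. The number $J\in\mathbb N\cup\{\infty\}$ of distinct germs is therefore locally constant. It is constant because $\Omega^*$ is connected.

Suppose $J<\infty$, and let
$$\mathcal Y(x)=\{P(z):z\in S,\ \varphi(z)=x\}.$$
These sets are locally bounded on $\Omega^*$. Outside a countable set of points, they have exactly $J$ elements.

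The point $x_0=h^{-1/2}$ lies in $\Omega$ and satisfies $\ell(x_0)=0$. One step of (5) thus sends $(x_0,p)$ to $(\sqrt h,-1/\sqrt h)$ for every $p$. There are $j\ge0$ and $\xi\in\Omega^*$ with $G^j(\xi)=x_0$. Indeed, $G^j$ maps $\Omega$ onto itself, while $G^j\to1\ne x_0$ uniformly on $\mathcal P\cap\Omega$.

Let $x\to\xi$, avoiding a countable set. Then $j+1$ steps of (5) give an injective affine map from $\mathcal Y(x)$ into $\mathcal Y(G^{j+1}(x))$. Both sets have $J$ elements, so this map is onto. Since $\mathcal Y(x)$ stays bounded, every element of $\mathcal Y(G^{j+1}(x))$ tends to $-1/\sqrt h$.

Now let $z_1$ be the smallest positive solution of $\varphi(z)=\sqrt h$. On $(0,z_1]$ we have $0<\varphi<1$. As $\varphi+P=z+O(z^3)$, induction with (6) gives $\varphi(z_1)+P(z_1)>0$. Hence
$$P(z_1)>-\sqrt h>-1/\sqrt h.$$
But $\varphi$ is an open map and $G^{j+1}(x)\to\sqrt h$. So $\mathcal Y(G^{j+1}(x))$ contains values tending to $P(z_1)$, a contradiction.

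**Third claim.** *If $N_h$ is constant, then $R$ extends meromorphically to*
$$V=\mathbb C\setminus\{x\in\mathbb R:|x|\ge c_0\},\qquad c_0=\min_{x\in\mathcal P}|x|>0.$$

The domain $V$ is simply connected, and $V\cap\Omega$ is connected. By the second claim and Lemma A.2(b), there are right inverses $\psi_1,\psi_2,\psi_3$ on $V$ that map $V\cap\Omega$ into $S$ and give distinct functions $p_i=P\circ\psi_i$. Put $q_i=Q\circ\psi_i$.

If $N_h\equiv N$, the identity theorem shows that (7), evaluated at $(\varphi,P,Q)(z)$, equals $N$ throughout $S$. Thus
$$q_i+Rp_i^2+R_1p_i+R_0=N/H\quad\text{on }V\cap\Omega,\qquad i=1,2,3.$$
Taking the second divided difference gives
$$R=-\sum_{i=1}^3\frac{q_i}{\prod_{j\ne i}(p_i-p_j)}.$$
The right side is meromorphic on $V$.

**Fourth claim.** *No such extension exists.*

Let $U$ be the set of points of $\partial\Omega$ near which $R|_\Omega$ is unbounded. The first claim gives $0\in U$. Letting $x\uparrow x_*$ in (8) gives $x_*\in U$.

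Every point of $U$ has a preimage in $U$. To see this, take a sequence approaching it along which $|R|\to\infty$, choose preimages in $\Omega$, and pass to a convergent subsequence. The limit lies in $\partial\Omega$, where $\ell$ has no zeros. By (8), it belongs to $U$.

Hence $U$ contains an infinite backward orbit of $x_*$. Its points are distinct, since $x_*$ is not periodic. Their accumulation set is a non-empty, forward-invariant subset of $\partial\Omega$. Since $G(x_*)=0$, it contains a point of $\partial\Omega\setminus\{x_*\}\subset V$. Poles of the extension would accumulate at this point, which is impossible.

The last two claims prove the lemma. ∎

## C. Proofs of the Main Results

### C.1. Proof of Theorem 4.1

Lemma A.3 gives the function $a$, and $a(\mu z)=a(z)$ follows from its definition. Apply Lemma A.4 with $\delta=0$, up to the last time with $z_t\le r$. At that time $z_t\in[r/\mu,r]$, and the error is $O(\alpha)$.

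By compactness, a bounded number of further steps takes the reference orbit well inside one of finitely many balls from Lemma A.1, applied at width $m$. These steps multiply the error by a bounded factor. Lemma A.1 then gives convergence and preserves the $O(\alpha)$ bound for all later times. Evaluating $K$ at $\iota(b/a,a)$ gives (3). ∎

### C.2. Proof of Theorem 4.2

(i) By Lemma 5.3, choose $z_1,z_2$ with $N_h(z_1)\ne N_h(z_2)$. Choose $c(h)$ so that the $O(\|A-I\|)$ term in (4) is less than half their difference. Then $a(z_1)^2\ne a(z_2)^2$ whenever $\varepsilon>0$. If $\varepsilon=0$, then $a=1$ and $b=e$, so (3) converges to a multiple of (1).

(ii) Give $(X,y)$ a standard Gaussian law, which has the same null sets as Lebesgue measure. Then $k=\min(n,d)\ge2$. The nonzero eigenvalues $\Lambda$ of $X^\top X$ have a joint density. Given $X$, so does the coordinate vector $\beta$ of $X^\top y$ in an eigenbasis. The function $a$ depends only on $(\Lambda,\beta)$. Almost surely $\varepsilon>0$, so (i) handles condition (1).

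For condition (2), fix $\beta$ with no zero entries. This fixes $e$ and $h$. The positive diagonal matrices $\Lambda$ with $h\kappa<1/10$ form an open convex cone, which contains $I$ if it is non-empty. By Lemma A.3, $a(z_1)-a(z_2)$ is real-analytic on this cone. By (i), it is nonzero at matrices near $I$ with distinct entries. Its zero set therefore has measure zero, and Fubini's theorem finishes the proof.

(iii) Convergence in distribution would imply, by (3) and boundedness of $a$, that $\mathbb E\,a(\alpha\zeta)^2$ converges. This expectation is periodic in $\log\alpha$, so it would be constant. Its Fourier coefficients are those of $a^2$ multiplied by $\mathbb E\zeta^{i\tau}$, with $\tau\in2\pi\mathbb Z/\log\mu$. It suffices to show that these multipliers never vanish.

Up to a positive factor, $\zeta$ has the law of $\|x_0+Z\|$, where $Z\sim\mathcal N(0,I_m)$ and $\|x_0\|=\sqrt m\,v_0/\sigma_0$. For real $\tau\ne0$, put $\chi(x)=\mathbb E\|x+Z\|^{i\tau}$. The heat equation and homogeneity give
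$$\Delta\chi+x\cdot\nabla\chi=i\tau\chi,$$
where $\Delta$ is the Laplacian. If $\chi(x_0)=0$, the radial function $\chi$ vanishes on the boundary of the ball $B$ of radius $\|x_0\|$. Integration by parts yields
$$-\int_B|\nabla\chi|^2e^{\|x\|^2/2}\,dx=i\tau\int_B|\chi|^2e^{\|x\|^2/2}\,dx.$$
Hence $\chi=0$ on $B$. This contradicts $\chi(0)=2^{i\tau/2}\,\Gamma\big(\tfrac{m+i\tau}2\big)/\Gamma\big(\tfrac m2\big)\ne0$. ∎

### C.3. Proof of Theorem 4.3

We use the following consequence of shifting a contour. If a function of period $\log\mu\le h$ is holomorphic and bounded by $M$ in the strip $|\operatorname{Im}\tau|<\varrho$, its $j$-th Fourier coefficient is at most
$$Me^{-2\pi|j|\varrho/h}. \tag{9}$$

(i) By Lemma 5.1, fix a small $z_0>0$ such that the points $\Phi(z_0)$, for all $h$, lie in one compact subset of $\{\mathcal L<\mathcal L(0)\}$. Gradient flow conserves $\|w\|^2-v^2$. As in Lemma A.3, it therefore converges from each point of this set to a minimizer, which is stable for small $h$.

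Convergence of Euler's method on finite time intervals, Lemma A.1 and compactness give a fixed complex neighborhood of the set on which the iterates converge, with a bound independent of small $h$. The curves $\Phi$ are uniformly Lipschitz near $z_0$. Thus $a(\exp\tau)$ is holomorphic and uniformly bounded on a fixed disc around $\log z_0$. Periodicity extends it to a fixed strip, and (9) applies.

(ii) Along the two-sided orbit $(\varphi,P,Q)(\mu^tz)$, put
$$\omega=hx^2,\qquad T=\log(x^{-2}-1),\qquad s=1+p/x,\qquad D=h(2xq+p^2).$$
Then $\omega=h/(1+e^T)$, and (5) becomes
$$\omega'=\omega(1+h-\omega)^2,\qquad T'=T+\log\big((1-\omega)^2-h\omega\big)-2\log(1+h-\omega),$$
$$s'=\frac{(1-\omega)s+h-\omega}{1+h-\omega},\qquad D'=\big(1-(h-\omega)^2\big)D+\omega(hs-h+\omega)^2.$$
As $t\to-\infty$, we have $\operatorname{Re}T\to\infty$, $\operatorname{Im}T\to-2\arg z$, $s\to1$ and $D\to0$. For $z>0$, the forward limit of $D$ is $D_\infty=h(2N_h+1)$.

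**Control in a sector.** Fix a large constant $M$, and let $h$ be small. Suppose $|\arg z|\le\pi/2-Mh$, and put $d=\pi-2|\arg z|\ge2Mh$. We claim that $|\operatorname{Im}T_t+2\arg z|\le Mh$ for all $t$.

While this bound holds,
$$|\omega|\le\frac CM,\qquad |\operatorname{Im}\omega|=\frac{h|\sin\operatorname{Im}T|}{2\cosh\operatorname{Re}T+2\cos\operatorname{Im}T}\le\frac{Chd}{(\operatorname{Re}T)^2+d^2}.$$
The increment of $T$ is $-2\log\mu$ plus $h\omega$ times a convergent real power series in $(h,\omega)$. So $\operatorname{Re}T$ decreases by between $h$ and $3h$ per step, and $\operatorname{Im}T$ changes by at most $Ch|\operatorname{Im}\omega|$. Summing the displayed bound shows that the total change in $\operatorname{Im}T$ is at most $Ch$, with $C$ independent of $M$. This proves the claim for large $M$.

**Upper bound.** Shift time so that $-3h\le\operatorname{Re}T_0\le0$. The formula $\omega=h/(1+e^T)$ gives
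$$|\omega_{-t}|+|h-\omega_t|\le\frac{Ce^{-cht}}{1+t},\qquad t\ge0.$$
The multiplier in the recursion for $s$ has modulus at most $1-h/2$. Hence, after decreasing $c$,
$$|s_t|\le C\log(1/h)\,e^{-ch\max(t,0)}.$$
It follows that the forcing term for $D$ is bounded by
$$C(1+|t|)^{-3}+Ch^2\log^2(1/h)\,e^{-ch|t|}. \tag{10}$$
The multiplier of $D$ has modulus at most $1+2h|\omega_t|+|\omega_t|^2$ for $t<0$, and at most $1+|h-\omega_t|^2$ for $t\ge0$. Its products are therefore uniformly bounded. Thus $D_\infty$ is holomorphic and uniformly bounded in the sector. Applying (9) with $\varrho=\pi/2-Mh$ gives the upper bound.

**Lower bound.** Suppose it fails. Then $\operatorname{osc}N_{h_j}\le e^{-j/h_j}$ for some sequence $h_j\to0$. By the three-lines theorem, $D_\infty(z)-D_\infty(1)\to0$ uniformly on $|\arg z|\le\pi/2-(M+1)h_j$.

Choose $z_j$ with argument $\pi/2-(M+2)h_j$ and with $-3h_j\le\operatorname{Re}T_0\le0$. Consider the orbits of $z_j\mu^\tau$ for $|\tau|<1$. Along a subsequence, the functions $\omega_t(\tau)$ converge to a holomorphic family of two-sided orbits of
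$$G_0(\omega)=\omega(1-\omega)^2.$$

In the limit, $1/\omega_0(0)$ has real part in $[0,3]$ and imaginary part in $[-3M-4,-M]$. In the coordinate $Z=1/\omega$, the map is $Z\mapsto Z+2+O(1/|Z|)$. For large $M$, the region $\operatorname{Re}Z+|\operatorname{Im}Z|>M/2$ therefore belongs to the immediate parabolic basin $B$ of $0$. Thus $\omega_0(0)\in B\cap\mathbb H$. The function $\omega_0$ is non-constant, since $\omega_0(\tau+1)=G_0(\omega_0(\tau))$.

For $\tau$ near $0$, the modulus $|\omega_0|$ is bounded below, so the time shift used in (10) is bounded. The second term of (10) has sum $o(1)$. Dominated convergence gives
$$D_\infty\longrightarrow\sum_{t\in\mathbb Z}\omega_t^3\prod_{i>t}(1-\omega_i^2)=1-\prod_{t\in\mathbb Z}(1-\omega_t^2).$$
The equality holds because $1+\omega_t/2$ solves $D'=(1-\omega^2)D+\omega^3$. Consequently, the last product is constant for $\omega_0$ in an open subset of $B\cap\mathbb H$. The constant is nonzero, since the product converges absolutely and no factor vanishes.

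Split the product as $\Pi_-\Pi_+$, over $t<0$ and $t\ge0$. The factor $\Pi_+$ is holomorphic on $B$. All critical orbits of $G_0$ are real, so each inverse branch $\omega_0\mapsto\omega_{-t}$ extends univalently to $\mathbb H$ and omits $0$. By Koebe's distortion theorem, these branches are $O(1/t)$ locally uniformly. Hence $\Pi_-$ is holomorphic on $\mathbb H$, and $\Pi_-\Pi_+$ is a nonzero constant on the connected set $B\cap\mathbb H$.

Now $B\cap\mathbb R=(0,1)$, and $G_0\le4/27$ on this interval. Each real $r\in(4/27,1)$ therefore has a preimage in $B\cap\mathbb H$. As $r\uparrow1$, this preimage tends to the root of $G_0=1$ in $\mathbb H$, near which $\Pi_-$ is bounded. But $0<\Pi_+(r)\le1-r^2$, so $\Pi_+$ tends to zero at these preimages. This is a contradiction. ∎

### C.4. Proof of Theorem 4.4

Put $g_\delta=X^\top(y-f_\delta(X))/\sqrt\gamma$. Since $X$ has full row rank, the normalized loss is $\frac12g_\delta^\top A^{-1}g_\delta$, and $g_\delta=0$ means interpolation. On bounded sets, $g_\delta-g=O(\delta\|\theta\|^3)$ and its Jacobian is $O(\delta\|\theta\|^2)$. Thus Lemma A.4 applies.

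Near any linear limit $\theta_\circ=\iota(b/a(z),a(z))$, Taylor's formula gives
$$g_\delta'=\big(I-hAK(\theta_\circ)+O(\delta+\|\theta-\theta_\circ\|)\big)g_\delta.$$
As in Lemma A.1, an orbit that comes within a small distance $\varrho$ of $\theta_\circ$ converges to an interpolator within $C(\varrho+\delta)$ of it. The constants are uniform in $z$ by compactness. Lemmas A.3 and A.4 bring the orbit this close to the linear limit with $z=\alpha\zeta$, once $\alpha$ and $\delta$ are small. Hence training converges, and
$$\lim_{\delta\to0}\ \limsup_{\alpha\to0}\ \big\|\theta_\infty-\iota\big(b/a(\alpha\zeta),\,a(\alpha\zeta)\big)\big\|=0. \tag{11}$$

Choose $j\ge2$ with $\sigma^{(j)}(0)\ne0$. The $j$-th derivative of $f_\delta$ at $x=0$ in the direction $b$ is a nonzero constant times $\sum_rv_r\langle w_r,b\rangle^j$. At a linear limit, this sum equals
$$a^{1-j}\|b\|^{2j}\sum_ru_r^{j+1}.$$
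The last factor is nonzero almost surely. The function $a$ is non-constant and has constant sign, so this expression differs at two points $z_1,z_2$.

Fix a small $\delta$. Take convergent subsequences of the trained weights along $\alpha=z_i\mu^{-t}/\zeta$, for $i=1,2$; the frozen part of $W$ tends to zero. By (11), the two limiting networks have different $j$-th derivatives at $0$. They are distinct real-analytic functions, so they differ at almost every input. At each such input, the prediction has two different subsequential limits. ∎
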